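\documentclass[a4paper,10pt]{amsart}

\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\tr}{tr}

\title[Lower bounds for the Wiener-It\^o isomorphism]{Lower bounds for the
Wiener-It\^o isomorphism in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

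\begin{document}

\begin{abstract}
For every real Banach space $E$, the Wiener-It\^o map is an isomorphism
from a space of symmetric $\g$-radonifying operators onto the $m$-th
$E$-valued Gaussian chaos. We study how its norm and the norm of its
inverse grow with $m$, for $L^2$-norms and infinitely many Gaussian
variables. Each of the two norms is at least half the Gaussian type $2$
and cotype $2$ constants of $E$ computed on $e^{cm}$ vectors, and at most
twice the largest Euclidean distortion of a subspace of dimension at most
$(5m)^m$. Hence each is bounded exactly when $E$ is isomorphic to a
Hilbert space, and grows exponentially exactly when $E$ contains the
spaces $\ell^q_n$ uniformly for some $q\neq2$. We also show that
Kwapie\'n's decoupling constant $(m^m/m!)^{1/2}$ is optimal in both
directions, and that the norm of the Wiener-It\^o map has the largest
possible exponential rate if and only if $E$ fails to have finite cotype.
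\end{abstract}

\maketitle

\section{Introduction}

The Wiener-It\^o isometry identifies the $m$-th Gaussian chaos with the
$m$-th symmetric tensor power of a Hilbert space \cite{Nu06}. Since no
constant is lost as $m$ grows, one can sum over $m$ and compute with
arbitrary square integrable functionals in Fock space.

A substitute for this isometry in arbitrary Banach spaces was given by
Maas \cite[Theorem 3.2]{Ma10}. It rests on the decoupling inequalities of
\cite{McCT87,Kw87,AG93}, and its constants depend on $m$. For the
Malliavin derivative, which is treated in the same paper, the UMD
property restores the scalar dependence on $m$
\cite[Remark 5.4]{Ma10}. Here we ask whether some geometric assumption
does the same for the Wiener-It\^o isomorphism. It turns out that nothing
short of being isomorphic to a Hilbert space will do, even for one half
of the norm equivalence, and that the loss is governed by the subspaces
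whose dimension is roughly exponential in $m$.

To be precise, let $H$ be an infinite dimensional real separable Hilbert
space and let $E\neq\{0\}$ be a real Banach space. The isomorphism
$\Phi_m\otimes I$ of \cite{Ma10} maps the space $\g^{\odot m}(H,E)$ of
symmetric $\g$-radonifying operators onto the chaos $\calH_m(E)$. Let
$A_m(E)$ and $B_m(E)$ be the least constants such that
\[
 B_m(E)^{-1}\|T\|_{\g^m(H,E)}\le\|(\Phi_m\otimes I)T\|_{L^2(\Omega;E)}
 \le A_m(E)\|T\|_{\g^m(H,E)}
\]
for all $T\in\g^{\odot m}(H,E)$. Apart from the usual factor $\sqrt{m!}$,
these are also the best constants in the $L^2$-estimates for multiple
stochastic integrals in \cite[Theorem 4.2]{Ma10}. Both equal $1$ if $E$
is a Hilbert space. In general, Kwapie\'n's argument \cite{Kw87} (see
also \cite{AG93}) gives
\begin{equation}\label{eq:kappa}
 1\le A_m(E),\,B_m(E)\le\kappa_m:=(m^m/m!)^{1/2}\sim(2\pi m)^{-1/4}e^{m/2}.
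\end{equation}

The dependence of decoupling constants on the degree has been studied by
Szulga \cite{Sz92} and by Carando, Marceca and Sevilla-Peris
\cite{CMS21}. These authors look for bounds of exponential order, for
non-homogeneous polynomials and for non-Gaussian variables, and they
identify quantities which differ by a factor $C^m$. We are not aware of
earlier work which locates the constants inside the range
\eqref{eq:kappa} in terms of the geometry of $E$. For a different
operator on Gauss space, the Ornstein-Uhlenbeck semigroup at complex
times, obstructions coming from type and cotype were found recently by
van Neerven \cite{vN26}.

Let $d_N(E)$ denote the supremum of the Banach-Mazur distances to
Euclidean space of the subspaces of $E$ of dimension at most $N$.
Theorems \ref{thm:lower} and \ref{thm:upper} show that, for a universal
$c>0$,
\begin{equation}\label{eq:main}
 d_{\lfloor e^{cm}\rfloor}(E)^{1/2}\lesssim A_m(E),\,B_m(E)
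 \le 2\,d_{(5m)^m}(E).
\end{equation}
The lower bound is proved in Section \ref{sec:lower} by means of two
constructions. The first gives $e^{cm}$ elements of the $m$-th chaos
which are almost disjointly supported, and which become almost
independent Gaussians after decoupling. In the second the roles are
reversed: up to a common random factor the elements are independent
Gaussians, and decoupling makes their supports almost disjoint.

In Section \ref{sec:upper} we obtain the upper bound from the theory of
spherical harmonics and draw the consequences (Theorem
\ref{thm:growth}). Each of the sequences $A_m(E)$ and $B_m(E)$ tends to
infinity unless $E$ is isomorphic to a Hilbert space. Each grows
exponentially if $E$ contains the spaces $\ell^q_n$ uniformly for some
$q\neq2$, and subexponentially otherwise. In particular, an exponential
loss occurs in both directions in every UMD space $\ell^q$ with $q\ne2$.

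Section \ref{sec:extremal} deals with the upper end of
\eqref{eq:kappa}. We prove in Theorem \ref{thm:extremal} that
$A_m(E)=B_m(E)=\kappa_m$ for all $m$ if $E$ fails to have finite cotype,
and that
\[
 \lim_{m\to\infty}A_m(E)^{1/m}<\sqrt e
 \quad\Longleftrightarrow\quad E\text{ has finite cotype}.
\]
We do not know whether finite cotype also lowers the exponential rate of
$B_m(E)$, or whether the two sides of \eqref{eq:main} can be brought
closer together.

\section{Preliminaries}\label{sec:prel}

Banach spaces are real and nonzero. We write $\|\cdot\|_2$ for the norm
of $L^2(\Omega;E)$, and $|\cdot|$ and $[\cdot,\cdot]$ for Euclidean norms
and inner products. The constants implicit in $\lesssim$ and $\gtrsim$
depend only on the parameters shown as subscripts. Throughout,
$(\g_a)_{a\ge1}$ is a sequence of independent standard Gaussian
variables, independent of everything else.

\subsection{The Wiener-It\^o isomorphism}

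We identify $\R^d$ with the span of the first $d$ vectors of an
orthonormal basis of $H$. The symmetric $m$-linear maps
$T:(\R^d)^m\to E$, $d\ge1$, then form a dense subspace of
$\g^{\odot m}(H,E)$, and we shall work with these only.

For a polynomial $p$ on a Euclidean space we put
$\wick{p}=e^{-\Delta/2}p$. This operation replaces each power of a
coordinate by the monic Hermite polynomial of the same degree, and it
leaves harmonic polynomials unchanged. Let $g,g_1,g_2,\ldots$ be
independent standard Gaussian vectors in $\R^d$. With
$p_T(h):=T(h,\ldots,h)$ we set
\[
 F_T:=\frac1{\sqrt{m!}}\,\wick{p_T}(g),\qquad
 \widetilde F_T:=T(g_1,\ldots,g_m).
\]
By the definitions in \cite[Sections 2 and 3]{Ma10}, $F_T$ has the
distribution of $(\Phi_m\otimes I)T$, and
$\|\widetilde F_T\|_2=\|T\|_{\g^m(H,E)}$. Thus $A_m(E)$ and $B_m(E)$ are
the least constants for which
\begin{equation}\label{eq:AB}
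 \|F_T\|_2\le A_m(E)\|\widetilde F_T\|_2,\qquad
 \|\widetilde F_T\|_2\le B_m(E)\|F_T\|_2
\end{equation}
hold for all $d$ and all symmetric $T$.

\subsection{Partial decoupling}

The intermediate stages between $F_T$ and $\widetilde F_T$ are
conveniently indexed by polynomials. Let $\calP_m^n$ be the space of real
$m$-homogeneous polynomials in $t_1,\ldots,t_n$. For
$P=\sum c_{j_1\ldots j_m}t_{j_1}\cdots t_{j_m}$ we define a polynomial on
$(\R^d)^n$ and a seminorm by
\[
 T[P](h_1,\ldots,h_n):=\sum c_{j_1\ldots j_m}T(h_{j_1},\ldots,h_{j_m}),
 \qquad \|P\|_T:=\big\|\wick{T[P]}(g_1,\ldots,g_n)\big\|_2 .
\]
Adding unused variables does not change $\|P\|_T$, and
\begin{equation}\label{eq:ends}
 \|t_1^m\|_T=\sqrt{m!}\,\|F_T\|_2,\qquad
 \|t_1\cdots t_m\|_T=\|\widetilde F_T\|_2 .
\end{equation}
The next lemma is a form of the contractivity of second quantisation.

\begin{lem}\label{lem:contraction}
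For $P\in\calP_m^n$ and every real $n\times n$ matrix $S$ we have
$\|P\circ S\|_T\le\|S\|^m\|P\|_T$, with equality if $S$ is orthogonal.
\end{lem}

\begin{proof}
An orthogonal $S$, acting on $(\R^d)^n$, preserves the Laplacian and the
Gaussian measure. This gives the equality. Since
$\E\,\wick{p}(g)=p(0)$, setting a variable $t_j$ equal to $0$ amounts to
integrating out $g_j$, and so it does not increase $\|\cdot\|_T$. Every
contraction is the upper left corner of an orthogonal $2n\times2n$
matrix, so the inequality holds if $\|S\|\le1$. The general case follows
by homogeneity.
\end{proof}

We note that \eqref{eq:kappa} follows at once. Substituting $t_1$ for all
variables gives $\|t_1^m\|_T\le m^{m/2}\|t_1\cdots t_m\|_T$, and the
polarisation formula gives
$m!\,\|t_1\cdots t_m\|_T\le m^{m/2}\|t_1^m\|_T$.

\subsection{Type and cotype}

For $x=(x_1,\ldots,x_N)\in E^N$ we put
\[
 S(x):=\Big(\sum_{a=1}^N\|x_a\|^2\Big)^{1/2},\qquad
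 G(x):=\Big\|\sum_{a=1}^N\g_ax_a\Big\|_2 .
\]
The Gaussian type $2$ and cotype $2$ constants on $N$ vectors,
$\tau_N(E)$ and $\chi_N(E)$, are the least constants with
$G\le\tau_N(E)S$ and $S\le\chi_N(E)G$ on $E^N$. By Kwapie\'n's theorem
\cite{Kw72}, the distance of a space to a Hilbert space is at most the
product of its Gaussian type $2$ and cotype $2$ constants. In particular,
$E$ is isomorphic to a Hilbert space if and only if
$\sup_Nd_N(E)<\infty$. Tomczak-Jaegermann \cite{TJ79} has shown that in
dimension $N$ these two constants are attained on $N$ vectors, up to a
universal factor. Therefore
\begin{equation}\label{eq:KTJ}
 d_N(E)\lesssim\tau_N(E)\chi_N(E).
\end{equation}

Let $p_E$ be the supremum of the types of $E$, let $q_E$ be the infimum
of its cotypes, and put
\[
 \delta(E):=1/p_E-1/q_E\in[0,1].
\]
The Maurey-Pisier theorem \cite{MP76} states that an infinite dimensional
$E$ contains almost isometric copies of $\ell_n^{p_E}$ and $\ell_n^{q_E}$
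for all $n$. Hence $\delta(E)>0$ if and only if $E$ contains the spaces
$\ell_n^q$ uniformly for some $q\in[1,\infty]\setminus\{2\}$. Together
with \eqref{eq:KTJ} and H\"older's inequality, the theorem also gives
\begin{equation}\label{eq:dN}
 N^{\delta(E)/2}\le d_N(E)\lesssim_{E,\eps}N^{\delta(E)+\eps},
 \qquad\eps>0.
\end{equation}

\section{Lower bounds}\label{sec:lower}

Throughout this section $m\ge2$ and $k:=m-1$. By a \emph{kernel} we mean
a symmetric $k$-linear map $U$ from $\R^d$ into a finite dimensional real
Hilbert space $V$, normalised so that $\|\widetilde F_U\|_2=1$. With $U$
we associate the random variables
\[
 \rho_U:=|F_U|^2,\qquad
 \sigma_U:=\frac1m\sum_{l=1}^m\big|U\big((g_j)_{j\le m,\,j\neq l}\big)\big|^2 .
\]
Both are \emph{densities}, that is, they are nonnegative and have mean
$1$. One additional degree turns these densities into the variances of a
Gaussian sum.

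\begin{lem}\label{lem:transfer}
Let $U_1,\ldots,U_N:(\R^d)^k\to V$ be kernels and let $x\in E^N$. There
is an $E$-valued symmetric $m$-linear map $T$ such that
\[
 \|F_T\|_2=\Big\|\sum_{a=1}^N\g_a\sqrt{\rho_{U_a}}\,x_a\Big\|_2,\qquad
 \|\widetilde F_T\|_2=\Big\|\sum_{a=1}^N\g_a\sqrt{\sigma_{U_a}}\,x_a\Big\|_2 .
\]
\end{lem}

\begin{proof}
We write the elements of $\R^d\oplus V^N$ as $h=(h^0,h^1,\ldots,h^N)$ and
define
\[
 T(h_1,\ldots,h_m):=\frac1{\sqrt m}\sum_{a=1}^N\sum_{l=1}^m
 \big[h_l^a,U_a\big((h_j^0)_{j\ne l}\big)\big]\,x_a .
\]
Given $g_1^0,\ldots,g_m^0$, the coefficients of the $x_a$ in
$\widetilde F_T$ are independent centred Gaussians with variances
$\sigma_{U_a}$. Moreover,
$p_T(h)=\sqrt m\sum_a[h^a,p_{U_a}(h^0)]x_a$ is linear in
$(h^1,\ldots,h^N)$, so that $F_T=\sum_a[g^a,F_{U_a}]x_a$, where $F_{U_a}$
is evaluated at $g^0$. Given $g^0$, these coefficients are independent
centred Gaussians with variances $\rho_{U_a}$.
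\end{proof}

Put $\eps_N:=(4N)^{-2}$. We call densities $w_1,\ldots,w_N$
\emph{separated} if there are pairwise disjoint events $\Omega_a$ with
$\E(w_a\one_{\Omega\setminus\Omega_a})\le\eps_N$ for all $a$. We call
them \emph{aligned} if there is a density $w$ with
$\E(\sqrt{w_a}-\sqrt w)^2\le\eps_N$ for all $a$.

\begin{lem}\label{lem:sepal}
Let $x\in E^N$ and $W:=\|\sum_a\g_a\sqrt{w_a}\,x_a\|_2$. If the densities
are separated, then $\frac23S(x)\le W\le\frac43S(x)$. If they are
aligned, then $\frac23G(x)\le W\le\frac43G(x)$.
\end{lem}

\begin{proof}
Replace $w_a$ by $w_a\one_{\Omega_a}$ in the first case and by $w$ in the
second. By the triangle inequality, this changes $W$ by at most
\[
 \sqrt{\eps_N}\sum_a\|x_a\|\le\tfrac14\max_a\|x_a\|
 \le\tfrac14\min\{S(x),G(x)\}.
\]
The new value lies between $(15/16)^{1/2}S(x)$ and $S(x)$ in the first
case, and equals $G(x)$ in the second.
\end{proof}

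Both constructions use complex coordinates
$\zeta_j(h):=(h_{2j-1}+ih_{2j})/\sqrt2$ on an even dimensional space
$\R^d$. The $\zeta_j(g)$ are independent standard complex Gaussians, and
$|\zeta_j(g)|^2$ is exponentially distributed with mean $1$. Complex
Hilbert spaces will be regarded as real ones.

In the first construction we average $M$ independent copies of a
monomial. The decoupled average concentrates once $M$ is much larger than
$2^k$, whereas the undecoupled one is carried by a rare event as long as
$M$ is much smaller than $e^k$.

\begin{prop}\label{prop:first}
There is a universal $c>0$ such that, for all sufficiently large $m$ and
all $N\le e^{cm}$, there are kernels $U_1,\ldots,U_N$ for which the
$\rho_{U_a}$ are separated and the $\sigma_{U_a}$ are aligned.
\end{prop}

\begin{proof}
Let $M:=\lceil e^{0.8k}\rceil$ and $d:=2NM$, and label the complex
coordinates as $\zeta_{aj}$ with $a\le N$ and $j\le M$. We define
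\[
 U_a(h_1,\ldots,h_k):=M^{-1/2}
 \big(\zeta_{aj}(h_1)\cdots\zeta_{aj}(h_k)\big)_{j\le M}\in\CC^M .
\]
Then $|\widetilde F_{U_a}|^2$ is the average of $M$ independent variables
with mean $1$ and second moment $2^k$. Since $\sigma_{U_a}$ is an average
of variables distributed like $|\widetilde F_{U_a}|^2$,
\begin{equation}\label{eq:first1}
 \E(\sqrt{\sigma_{U_a}}-1)^2\le\E(\sigma_{U_a}-1)^2\le2^k/M\le e^{-k/10}.
\end{equation}

The polynomial $p_{U_a}$ is holomorphic, hence harmonic, so that
\[
 \rho_{U_a}=\frac1M\sum_{j=1}^M\frac{|\zeta_{aj}(g)|^{2k}}{k!}.
\]
The event $D_a:=\{\max_j|\zeta_{aj}(g)|^2>0.9k\}$ has probability at most
$Me^{-0.9k}\le2e^{-k/10}$. On the other hand, $u^ke^{-u}$ is the
unnormalised density of a sum of $k+1$ exponential variables, and
Chernoff's bound gives
\[
 \E(\rho_{U_a}\one_{\Omega\setminus D_a})
 \le\int_0^{0.9k}\frac{u^ke^{-u}}{k!}\,du\le(0.9\,e^{0.1})^k\le e^{-k/200}.
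\]
The events $\Omega_a:=D_a\setminus\bigcup_{b\ne a}D_b$ are disjoint. As
$\rho_{U_a}$ is independent of $D_b$ for $b\neq a$, we obtain
\begin{equation}\label{eq:first2}
 \E(\rho_{U_a}\one_{\Omega\setminus\Omega_a})\le e^{-k/200}+2Ne^{-k/10}.
\end{equation}
If $c<1/400$ and $m$ is large, the right hand sides of \eqref{eq:first1}
and \eqref{eq:first2} are at most $\eps_N$.
\end{proof}

In the second construction the kernels are indexed by complex structures
on $\R^{2n}$. A single Gaussian vector carries no information about the
complex structure, but $m$ decoupled vectors determine it with high
probability.

\begin{prop}\label{prop:second}
There is a universal $c>0$ such that, for all sufficiently large $m$ and
all $N\le e^{cm}$, there are kernels $U_1,\ldots,U_N$ for which the
$\rho_{U_a}$ are all equal and the $\sigma_{U_a}$ are separated.
\end{prop}

\begin{proof}
Let $d=2n$, where $n$ will be chosen proportional to $m$. For
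$s\in\{-1,1\}^n$ we put $\zeta_j^s:=\zeta_j$ if $s_j=1$ and
$\zeta_j^s:=\overline{\zeta_j}$ if $s_j=-1$. For $v$ in the torus
$\TT^n$, endowed with its Haar probability measure, let
\[
 \ell_{s,v}:=n^{-1/2}\sum_{j=1}^nv_j\zeta_j^s,\qquad
 U_s(h_1,\ldots,h_k)(v):=\ell_{s,v}(h_1)\cdots\ell_{s,v}(h_k).
\]
Each $\ell_{s,v}(g)$ is a standard complex Gaussian. Hence $U_s$ is a
kernel, with values in the subspace of $L^2(\TT^n)$ formed by the
$k$-homogeneous polynomials. Since $\ell_{s,v}^k$ is harmonic,
\[
 \rho_{U_s}=\frac1{k!}\int_{\TT^n}|\ell_{s,v}(g)|^{2k}\,dv
 =\frac1{k!\,n^k}\int_{\TT^n}\Big|\sum_{j=1}^nv_j|\zeta_j(g)|\Big|^{2k}dv .
\]
This does not depend on $s$.

We can write $\sqrt2\,\ell_{s,v}(h)=[h,e]+i[h,e']$ with orthonormal
$e,e'\in\R^{2n}$. Let $\Pi_{s,v}$ be the orthogonal projection onto the
span of $e$ and $e'$, so that $|\ell_{s,v}(h)|^2=\frac12|\Pi_{s,v}h|^2$.
For two such functionals $\ell,\ell'$ with projections $\Pi,\Pi'$,
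expanding in real and imaginary parts gives
\[
 \tfrac12\tr(\Pi\Pi')=\big|\E\,\ell(g)\overline{\ell'(g)}\big|^2
 +\big|\E\,\ell(g)\ell'(g)\big|^2 .
\]
Let us call $s$ and $s'$ \emph{distant} if they agree in $\alpha n$
places, where $\frac14\le\alpha\le\frac34$. For $\ell=\ell_{s,v}$ and
$\ell'=\ell_{s',v'}$ the right hand side is then at most
$\alpha^2+(1-\alpha)^2\le\frac58$. As $\Pi-\Pi'$ has rank at most $4$,
its operator norm satisfies
\begin{equation}\label{eq:distant}
 \|\Pi_{s,v}-\Pi_{s',v'}\|^2\ge\tfrac14\big(4-2\tr(\Pi\Pi')\big)\ge\tfrac38,
 \qquad v,v'\in\TT^n .
\end{equation}
Consider the empirical covariance
$\Sigma:=\frac1m\sum_{j=1}^mg_j\otimes g_j$ and the events
\[
 \Omega_s:=\Big\{\min_{v\in\TT^n}
 \big\|\Sigma-I-\tfrac km\Pi_{s,v}\big\|\le\tfrac18\Big\}.
\]
Since $k/m\ge\frac12$, it follows from \eqref{eq:distant} that $\Omega_s$
and $\Omega_{s'}$ are disjoint whenever $s$ and $s'$ are distant.

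The measure $\sigma_{U_s}\,d\P$ is the average over $l\le m$ and
$v\in\TT^n$ of the probability measures
\[
 d\P_{l,v}:=\prod_{j\le m,\,j\ne l}|\ell_{s,v}(g_j)|^2\,d\P .
\]
Under $\P_{l,v}$ the vectors $g_1,\ldots,g_m$ are independent and
centred. The covariance of $g_l$ is $I$ and that of the others is
$I+\Pi_{s,v}$, so $\Sigma$ has mean $I+\frac km\Pi_{s,v}$. For every unit
vector $u$, the Cauchy-Schwarz inequality gives
$\E_{l,v}\exp([g_j,u]^2/8)\le2^{3/4}$. Bernstein's inequality for
subexponential variables \cite[Section 2.8]{Ve18} therefore yields a
universal $c_1>0$ such that
\[
 \P_{l,v}\Big(\big|\big[(\Sigma-I-\tfrac km\Pi_{s,v})u,u\big]\big|
 >\tfrac1{16}\Big)\le2e^{-c_1m}.
\]
The unit sphere of $\R^{2n}$ has a $\frac14$-net with at most $9^{2n}$
points. The norm of a symmetric matrix is at most twice the largest
modulus of its quadratic form on this net. Choosing
$n:=\lfloor c_1m/10\rfloor$ and averaging over $l$ and $v$, we find
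\begin{equation}\label{eq:second}
 \E(\sigma_{U_s}\one_{\Omega\setminus\Omega_s})
 \le2\cdot9^{2n}e^{-c_1m}\le2e^{-c_1m/2}.
\end{equation}

By Hoeffding's inequality, two independent random sign vectors fail to be
distant with probability at most $2e^{-n/8}$. Consequently there are $N$
pairwise distant sign vectors whenever $N\le e^{n/16}$. If $c<c_1/160$
and $m$ is large, this applies to every $N\le e^{cm}$, and the right hand
side of \eqref{eq:second} is at most $\eps_N$.
\end{proof}

Taken together, the two constructions bound each of the two norms from
below by both the type and the cotype constant.

\begin{thm}\label{thm:lower}
There is a universal $c>0$ such that, for every Banach space $E$ and all
integers $m\ge2$ and $1\le N\le e^{cm}$,
\[
 \min\{A_m(E),B_m(E)\}\ge\tfrac12\max\{\tau_N(E),\chi_N(E)\}
 \gtrsim d_N(E)^{1/2}.
\]
\end{thm}

\begin{proof}
Choose $c$ and $m_0$ so that both propositions apply for $m\ge m_0$.
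After decreasing $c$ we may assume that $e^{cm_0}<2$. For $m<m_0$ we then
have $N=1$, and the claim is trivial.

Let $m\ge m_0$ and $x\in E^N$. We apply \eqref{eq:AB} to the map $T$ from
Lemma \ref{lem:transfer} and estimate both sides by Lemma
\ref{lem:sepal}. The kernels of Proposition \ref{prop:first} give
\[
 S(x)\le2A_m(E)G(x),\qquad G(x)\le2B_m(E)S(x),
\]
and those of Proposition \ref{prop:second} give
\[
 G(x)\le2A_m(E)S(x),\qquad S(x)\le2B_m(E)G(x).
\]
This proves the first inequality. The second is \eqref{eq:KTJ}.
\end{proof}

\begin{rem}
The number of vectors is optimal up to the value of $c$. Indeed,
$\tau_N(\ell^1)\gtrsim N^{1/2}$, so \eqref{eq:kappa} rules out $c>1$. If
$E$ has type $2$ or cotype $2$, then \eqref{eq:KTJ} shows that
$d_N(E)^{1/2}$ can be replaced by $d_N(E)$, with a constant depending on
$E$.
\end{rem}

\section{Upper bounds and their consequences}\label{sec:upper}

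We now show that subspaces which are far from Euclidean are the only
source of growth. Let $n\ge3$ and let $\calY_m^n\subset\calP_m^n$ be the
subspace of harmonic polynomials. We endow $\calP_m^n$ with the
$O(n)$-invariant inner product $\langle P,Q\rangle:=P(\partial)Q$ and
denote the associated norm by $|\cdot|$.

We need some classical facts on spherical harmonics (see
\cite[Chapter IV]{SW71} and \cite[Chapter 5]{ABR01}). The decomposition
$\calP_m^n=\bigoplus_j(t_1^2+\cdots+t_n^2)^j\calY_{m-2j}^n$ is
orthogonal, and its summands are irreducible and pairwise inequivalent
under $O(n)$. With respect to the uniform probability measure on the
sphere we have
\[
 |Y|^2=n(n+2)\cdots(n+2m-2)\,\|Y\|_{L^2(S^{n-1})}^2,\qquad Y\in\calY_m^n,
\]
and
\[
 \sup_{0\ne Y\in\calY_m^n}\frac{Y(e_1)^2}{\|Y\|^2_{L^2(S^{n-1})}}
 =\dim\calY_m^n=\frac{(n+2m-2)(n+m-3)!}{m!\,(n-2)!}.
\]
Let $Z$ be the orthogonal projection of the unit vector
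$P:=t_1^m/\sqrt{m!}$ onto $\calY_m^n$, and let $\theta:=|Z|$. Since
$\langle Y,P\rangle=\sqrt{m!}\,Y(e_1)$, these formulas show that for
$n\ge m$,
\begin{equation}\label{eq:theta}
 \theta^{-2}=\prod_{j=1}^{m-1}\Big(1+\frac{j}{n-2+j}\Big)
 \le\exp\Big(\frac{m(m-1)}{2(n-1)}\Big)\le\exp\Big(\frac{m^2}{2n}\Big).
\end{equation}

\begin{thm}\label{thm:upper}
Let $E$ be a Banach space, let $m\ge2$ and $n\ge\max\{m,3\}$, and put
$N:=\binom{n+m-1}{m}$. Then
\[
 \max\{A_m(E),B_m(E)\}\le e^{m^2/(4n)}\,d_N(E).
\]
In particular, $\max\{A_m(E),B_m(E)\}\le2\,d_{(5m)^m}(E)$.
\end{thm}

\begin{proof}
Fix $T$ and put $D:=d_N(E)$. We claim that there is an $O(n)$-invariant
nonnegative quadratic form $\beta$ on $\calP_m^n$ with
\begin{equation}\label{eq:beta}
 \beta(R)\le\|R\|_T^2\le D^2\beta(R),\qquad R\in\calP_m^n .
\end{equation}
Indeed, $\|R\|_T^2=\E\|\Lambda R\|^2$ for a square integrable random
linear map $\Lambda:\calP_m^n\to E$. Since $\dim\calP_m^n=N$, each value
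of $\Lambda$ admits a quadratic form between $D^{-2}\|\Lambda R\|^2$ and
$\|\Lambda R\|^2$. If $\Lambda$ takes finitely many values, the
expectation of these forms satisfies \eqref{eq:beta}. The general case
follows by approximation and compactness. Finally, Lemma
\ref{lem:contraction} allows us to average $\beta$ over $O(n)$.

By Schur's lemma, the summands of $\calP_m^n$ are orthogonal with respect
to $\beta$, and $\beta=w^2|\cdot|^2$ on $\calY_m^n$ for some $w\ge0$. The
polynomial $Q:=t_1\cdots t_m$ is harmonic and $|Q|=1$. By
\eqref{eq:ends} and \eqref{eq:beta} it follows that
\[
 w\le\|\widetilde F_T\|_2\le Dw .
\]
We compare $\|F_T\|_2=\|P\|_T$ with $w$ as well. On the one hand,
\[
 \theta w=\beta(Z)^{1/2}\le\beta(P)^{1/2}\le\|F_T\|_2 .
\]
On the other hand, $\theta^2=\langle Z,P\rangle=\sqrt{m!}\,Z(e_1)$, so
that $Z(t_1,0,\ldots,0)=\theta^2P$. Lemma \ref{lem:contraction} gives
\[
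 \theta^2\|F_T\|_2\le\|Z\|_T\le D\theta w .
\]
Hence both $A_m(E)$ and $B_m(E)$ are at most $D/\theta$, and the first
assertion follows from \eqref{eq:theta}. For the second, take $n=m^2$ and
note that $N\le(e(m+1))^m\le(5m)^m$.
\end{proof}

\begin{thm}\label{thm:growth}
Let $E$ be a Banach space, put $\delta:=\delta(E)$, and let $(X_m)$ be
either of the sequences $(A_m(E))$ and $(B_m(E))$.
\begin{enumerate}[(i)]
\item If $E$ is isomorphic to a Hilbert space, then $(X_m)$ is bounded.
Otherwise $X_m\to\infty$.
\item $X_m=O(m^a)$ for some $a$ if and only if $d_N(E)=O((\log N)^b)$ for
some $b$.
\item If $\delta=0$, then $X_m^{1/m}\to1$. If $\delta>0$, then
\[
 \delta\lesssim\liminf_{m\to\infty}\frac{\log X_m}m
 \le\limsup_{m\to\infty}\frac{\log X_m}m\lesssim\delta\log\frac2\delta .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{eq:main}. Since
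$d_N(E)$ is nondecreasing in $N$, this implies (i) and (ii). The lower
bound in (iii) follows from \eqref{eq:main} and \eqref{eq:dN}.

For the upper bound we apply Theorem \ref{thm:upper} with $n=Km$, where
$K\ge2$ is an integer. Then $N\le(e(K+1))^m$, and \eqref{eq:dN} yields
\[
 \limsup_{m\to\infty}\frac{\log X_m}m\le\frac1{4K}+\delta\log(e(K+1)).
\]
We let $K\to\infty$ if $\delta=0$, and take $K=\lceil2/\delta\rceil$
otherwise.
\end{proof}

\begin{rem}
Intermediate growth does occur. The twisted Hilbert space of Enflo,
Lindenstrauss and Pisier \cite{ELP75} is not isomorphic to a Hilbert
space, but $d_N(E)$ is bounded by a power of $\log N$. For this space
both norms tend to infinity, at most polynomially fast.
\end{rem}

\begin{rem}
The exponent $2$ is essential in Theorem \ref{thm:growth}. For $E=\R$ and
$T(h_1,\ldots,h_m)=\operatorname{Re}\zeta_1(h_1)\cdots\zeta_1(h_m)$ we
have
\[
 \Big(\frac{\|F_T\|_p}{\|\widetilde F_T\|_p}\Big)^{1/m}
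 =\frac{\Gamma(1+mp/2)^{1/(mp)}}{(m!)^{1/(2m)}\,\Gamma(1+p/2)^{1/p}}
 \longrightarrow\frac{(p/2)^{1/2}}{\Gamma(1+p/2)^{1/p}} .
\]
For $p\neq2$ the limit differs from $1$, so the distortion in $L^p$ is
exponential already in the scalar case.
\end{rem}

\section{The largest constants}\label{sec:extremal}

It remains to decide when the upper bound in \eqref{eq:kappa} is
attained. Put $a_m(E):=A_m(E)/\kappa_m\le1$. By \eqref{eq:ends}, this is
the least constant such that
\begin{equation}\label{eq:am}
 \|t_1^m\|_T\le a_m(E)\,m^{m/2}\|t_1\cdots t_m\|_T
\end{equation}
for all $T$. The first lemma shows that a gain in a single degree
propagates to an exponential gain.

\begin{lem}\label{lem:submult}
We have $a_{m+r}(E)\le a_m(E)a_r(E)$ for all $m,r\ge1$. Consequently
\[
 \lim_{m\to\infty}A_m(E)^{1/m}=\sqrt e\,\inf_{m\ge1}a_m(E)^{1/m}.
\]
\end{lem}

\begin{proof}
Let $T$ be symmetric and $(m+r)$-linear. The substitution
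$(t_1,t_2)\mapsto(\sqrt m\,t_1,\sqrt r\,t_1)$ has norm $\sqrt{m+r}$, so
Lemma \ref{lem:contraction} gives
\[
 m^{m/2}r^{r/2}\|t_1^{m+r}\|_T\le(m+r)^{(m+r)/2}\|t_1^mt_2^r\|_T .
\]
For fixed $g_2$, the variable $\wick{T[t_1^mt_2^r]}(g_1,g_2)$ has the
form $\wick{p_{T'}}(g_1)$ with a symmetric $m$-linear $T'$. We apply
\eqref{eq:am} to $T'$, square, and integrate over $g_2$. Treating the
remaining $r$ arguments in the same way, we obtain
\[
 \|t_1^mt_2^r\|_T\le a_m(E)a_r(E)\,m^{m/2}r^{r/2}\|t_1\cdots t_{m+r}\|_T .
\]
This proves the inequality. The limit exists by Fekete's lemma, since
$\kappa_m^{1/m}\to\sqrt e$.
\end{proof}

The second lemma is a version of Harris' Markov inequality for
homogeneous polynomials \cite{Ha97}. We include the proof in order to
record the dependence on the multi-index.

\begin{lem}\label{lem:markov}
There is a universal $C\geq1$ with the following property. Let $m\ge3$
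and let $p$ be an $m$-homogeneous polynomial on $\R^n$, with values in a
seminormed space, such that $\|p(s)\|\le\|s\|_\infty^m$ for all $s$. Then
\[
 \|\partial^\alpha p(s)\|\le\alpha!\,\Big(\frac{Cm\log m}{|\alpha|}\Big)^{|\alpha|},
 \qquad s\in[-1,1]^n,\ |\alpha|\ge1 .
\]
\end{lem}

\begin{proof}
We may assume that $p$ is real-valued and that $j:=|\alpha|\le m$. For
$u\in[-1,1]^n$, the polynomial $\psi(z):=p(s+zu)$ satisfies
$|\psi(x)|\le(1+|x|)^m$ on the real line. In either half-plane
$\log|\psi|$ is bounded by the Poisson integral of its boundary values.
For $|z|=r\le1$ this gives
\[
 \log|\psi(z)|\le\frac m\pi\int_\R\frac{\log(1+r+r|y|)}{1+y^2}\,dy
 \lesssim mr\log\frac er .
\]
With $r:=j/(m\log m)$ the right hand side is at most $C_0j$ for a
universal $C_0$. By Cauchy's estimate, the $j$-homogeneous Taylor term
$p_j$ of $p$ at $s$ is bounded by $(e^{C_0}/r)^j$ on $[-1,1]^n$. The
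identity
\[
 p_j(u)=\frac{2^j}{2\pi}\int_0^{2\pi}e^{-ij\phi}\,
 p_j\big(\operatorname{Re}(e^{i\phi}u)\big)\,d\phi,\qquad u\in\CC^n,
\]
shows that $p_j$ is bounded by $(2e^{C_0}/r)^j$ on the unit polydisc. The
same bound therefore holds for its coefficient
$\partial^\alpha p(s)/\alpha!$.
\end{proof}

\begin{thm}\label{thm:extremal}
Let $E$ be a Banach space.
\begin{enumerate}[(i)]
\item If $E$ fails to have finite cotype, then $A_m(E)=B_m(E)=\kappa_m$
for all $m\ge1$.
\item If $E$ has finite cotype, then
$\lim_{m\to\infty}A_m(E)^{1/m}<\sqrt e$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By the Maurey-Pisier theorem, $E$ contains almost isometric copies of
all $\ell^\infty_n$, hence of all finite dimensional normed spaces. It is
therefore enough to find examples with values in arbitrary normed spaces.

Let $f$ be a real $m$-homogeneous polynomial on $\R^m$, with symmetric
$m$-linear form $\check f$. For $d\ge m$, let $\mathcal K$ be the compact
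set of linear contractions $V:\R^d\to\R^m$. We define $T$, with values in
a finite dimensional subspace of $C(\mathcal K)$, by
\[
 T(h_1,\ldots,h_m)(V):=\check f(Vh_1,\ldots,Vh_m).
\]
Then $\|p_T(h)\|=|h|^m\max_{|u|\le1}|f(u)|$. On functions of $Vh$ the
Laplacian acts as $\sum(VV^*)_{ab}\partial_a\partial_b$, whose
coefficients are bounded by $1$. Hence
$\|\wick{p_T}(h)-p_T(h)\|\lesssim_f(1+|h|)^{m-1}$ uniformly in $d$, and
\[
 \lim_{d\to\infty}d^{-m/2}\|F_T\|_2=\frac1{\sqrt{m!}}\max_{|u|\le1}|f(u)| .
\]
Let $\Gamma$ be the Gram matrix of $g_1,\ldots,g_m$. As $V$ runs through
$\mathcal K$, the matrix with columns $Vg_j$ runs through all
$S\Gamma^{1/2}$, where $S$ is an $m\times m$ contraction. Since
$\Gamma/d\to I$ with all moments,
\[
 \lim_{d\to\infty}d^{-m/2}\|\widetilde F_T\|_2
 =\max_{\|S\|\le1}|\check f(Se_1,\ldots,Se_m)| .
\]
For $f(u)=u_1^m$ the two limits are $(m!)^{-1/2}$ and $m^{-m/2}$, by the
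inequality between arithmetic and geometric means. Thus
$A_m(E)\ge\kappa_m$. For $f(u)=u_1\cdots u_m$ the first limit is
$(m!)^{-1/2}m^{-m/2}$, and the choice $S=I$ shows that the second is at
least $1/m!$. Thus $B_m(E)\ge\kappa_m$.

(ii) Suppose that $E$ has cotype $q\in[2,\infty)$. Then so does
$L^2(\Omega;E)$. By Lemma \ref{lem:submult} it suffices to find one $m$
with $a_m(E)<1$. Fix an integer $l>q$, let $m>l$ be a large power of $2$,
and let $(\eta_{ab})$ be an $m\times m$ Hadamard matrix. In the
polynomial
\[
 R(t):=\prod_{a=1}^m\sum_{b=1}^m\eta_{ab}t_b ,
\]
each pure power $t_b^m$ has coefficient $\pm1$. By Lemma
\ref{lem:contraction} we have
$\|R\|_T=m^{m/2}\|t_1\cdots t_m\|_T$. We normalise $T$ so that
$\|R\|_T=1$, and have to estimate $\|t_1^m\|_T$.

Define $p:\R^m\to\calP_m^m$ by $p(s):=R(s_1t_1,\ldots,s_mt_m)$. By Lemma
\ref{lem:contraction}, $\|p(s)\|_T\le\|s\|_\infty^m$. Let
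$\nu_1,\ldots,\nu_m$ be independent binomial variables with parameters
$l$ and $\frac12$. The variables $(-1)^{\nu_b}$ are independent symmetric
signs. For $I\subset\{1,\ldots,m\}$ we put
\[
 y_I:=\E\Big(\prod_{b\in I}(-1)^{\nu_b}\cdot
 p\big(1-\tfrac{\nu_1}m,\ldots,1-\tfrac{\nu_m}m\big)\Big).
\]
These are the Walsh coefficients of the conditional expectation of
$p(1-\nu_1/m,\ldots,1-\nu_m/m)$ given the signs, which is a function on
$\{-1,1\}^m$ bounded by $1$. Its multi-affine extension to $[-1,1]^m$ has
the same bound. Writing $\eps_I:=\prod_{b\in I}\eps_b$, we get
\begin{equation}\label{eq:walsh}
 \Big\|\sum_Iu^{|I|}\eps_Iy_I\Big\|_T\le1,
 \qquad u\in[-1,1],\ \eps\in\{-1,1\}^m .
\end{equation}

Averaging against $(-1)^{\nu_b}$ takes $2^{-l}$ times an $l$-th
difference of step $1/m$ in the $b$-th variable. Hence Lemma
\ref{lem:markov} and the bound $l!\le l^l$ show that for $|I|=j\ge1$,
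\[
 \|y_I\|_T\le m^{-lj}\sup_{s\in[0,1]^m}
 \Big\|\prod_{b\in I}\partial_b^l\,p(s)\Big\|_T
 \le\Big(\frac{C\log m}{j}\Big)^{lj}.
\]
We can now truncate \eqref{eq:walsh}, in the spirit of Pisier's estimate
for the $K$-convexity constant \cite[Chapter 2]{Pi89}. Let
$J:=\lceil C(2m)^{1/l}\log m\rceil$. For $j>J$ we have
$\sum_{|I|=j}\|y_I\|_T\le m^j(2m)^{-j}=2^{-j}$. The terms of
\eqref{eq:walsh} with $|I|\le J$ therefore form a polynomial in $u$ of
degree at most $J$ which is bounded by $2$ on $[-1,1]$. Bernstein's
inequality for its derivative at $0$ gives
\begin{equation}\label{eq:signs}
 \Big\|\sum_{b=1}^m\eps_by_{\{b\}}\Big\|_T\le2J,
 \qquad\eps\in\{-1,1\}^m .
\end{equation}

On the other hand, setting all variables except $t_b$ equal to $0$ turns
$y_{\{b\}}$ into
\[
 \pm\,\E\big((-1)^{\nu_b}(1-\nu_b/m)^m\big)\,t_b^m .
\]
As $m\to\infty$ this expectation tends to $((1-e^{-1})/2)^l>4^{-l}$. By
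Lemma \ref{lem:contraction}, $\|y_{\{b\}}\|_T\ge4^{-l}\|t_1^m\|_T$ for
all $b$ once $m$ is large. Combining this with \eqref{eq:signs} and the
cotype inequality in $L^2(\Omega;E)$, we arrive at
$m^{1/q}\|t_1^m\|_T\lesssim_{E,q,l}J$. In other words,
\[
 a_m(E)\lesssim_{E,q,l}m^{1/l-1/q}\log m
\]
when $m$ is a large power of $2$. Since $l>q$, the right hand side tends
to $0$.
\end{proof}

\begin{ex}
For $1\le q<2$ the limit in Lemma \ref{lem:submult} can be computed for
$E=\ell^q$. Put $c_q:=(\E|\g_1|^q)^{1/q}$. For scalar $T$, induction on
$m$ and Minkowski's inequality give
$\|\widetilde F_T\|_{L^q}\ge c_q^m\|\widetilde F_T\|_{L^2}$. For
$\ell^q$-valued $T$ it follows that
\[
 \|F_T\|_2\le\|F_T\|_{\ell^q(L^2)}=\|\widetilde F_T\|_{\ell^q(L^2)}
 \le c_q^{-m}\|\widetilde F_T\|_{L^q(\ell^q)}\le c_q^{-m}\|\widetilde F_T\|_2 .
\]
Conversely, let $T(h_1,\ldots,h_m)\in\ell^q_d$ be the coordinatewise
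product. By the law of large numbers, $\|F_T\|_2/\|\widetilde F_T\|_2$
tends, as $d\to\infty$, to $c_q^{-m}$ times the $L^q$-norm of the
$L^2$-normalised Hermite polynomial of degree $m$. This norm is of order
$m^{-1/4}$ \cite{LC02}. Hence
\[
 m^{-1/4}c_q^{-m}\lesssim_qA_m(\ell^q)\le c_q^{-m}.
\]
In particular $A_m(\ell^1)^{1/m}\to\sqrt{\pi/2}$, whereas
$A_m(\ell^\infty)^{1/m}\to\sqrt e$.
\end{ex}

\end{document}
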